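# Inductive Bias and Sample Complexity of Gradient Descent based Adversarial Training

Claude

*Autonomous unpublished manuscript*

**Abstract.** On separable data, gradient descent based adversarial training (GDAT) converges in direction to a maximum mixed-norm margin classifier (Li et al., 2019). We determine what this bias is worth on unseen data. For $\ell_\infty$ perturbations and features in $[-1,1]^d$, existing distribution-free guarantees for this classifier need $\mathrm{poly}(d)$ samples, because the bias is Euclidean. We show that on every dataset, and for all perturbation levels outside a set of small measure, the unregularized iterates of a $K$-class linear model have polylogarithmic $\ell_1$-norm when $K$ is fixed. Consequently, on separable distributions, $\mathcal O(\log^{2K-1}d)$ samples give small robust test error at the level used in training. A construction shows that the exponent $2K-1$ is exact for every $K$. Binary GDAT therefore has sample complexity $\Theta(\log^3d)$ at typical perturbation levels, and a polynomial cost appears once the number of classes reaches order $\log d/\log\log d$. We also bound the robust generalization gap along the whole trajectory without assuming separability.

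## 1 Introduction

Adversarial training minimizes the training loss under worst-case perturbations of the inputs (Madry et al., 2018). In high dimension, many classifiers fit the perturbed training set, and the algorithm decides which one is returned. Li, Fang, Xu and Zhao (2019) identified this choice for linear classifiers. Gradient descent based adversarial training (GDAT) converges in direction to the classifier with the largest $\ell_2$-margin on the perturbed data. They also showed that this classifier maximizes a margin defined by a mixture of the $\ell_2$-norm and the dual of the perturbation norm, and concluded that the bias promotes robustness.

That conclusion concerns the training set. The main difficulty in practice is that robustness often fails to transfer to test data (Schmidt et al., 2018; Rice et al., 2020). Here the later theory is pessimistic. For $\ell_\infty$ perturbations, the adversarial Rademacher complexity is polynomial in the dimension unless the $\ell_1$-norm of the weights is controlled (Yin et al., 2019; Awasthi et al., 2020). Gradient descent controls the $\ell_2$-norm, and Tsilivis et al. (2024) call the resulting mismatch the *price of implicit bias*. The mixed norm does contain an $\ell_1$ term, but its weight is an unknown function of the data and of the perturbation level. This leads us to ask:

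> ***How much $\ell_1$ regularization does GDAT provide on its own? How many samples does it need to be robust on unseen data?***

At one prescribed perturbation level, polynomially many samples can be necessary. Our starting point is to study all levels together. A large $\ell_1$-norm at level $c$ forces a margin to change by a constant factor over a short interval near $c$, and this can happen only logarithmically many times.

**Main Contributions.** Consider $n$ samples in $[-1,1]^d$ with $K$ classes, and $\ell_\infty$ perturbations of level $c\in[0,1]$.

- **Implicit $\ell_1$ regularization (Theorem 1).** On every dataset, and for all $c$ outside a set of measure $\nu$, the iterates have $\ell_1$-norm at most of order $(K^5\log d/\nu)^{K-1}$, up to logarithmic dependence on the sample size and the number of iterations.
- **Robust generalization (Theorem 2).** For every distribution, GDAT has a small robust generalization gap at most levels. For separable distributions, the levels at which the robust test error exceeds a given constant have measure
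$$\mathcal O\Big(K^5\big(\log^{2K-1}d\,/\,n\big)^{1/(2K-2)}\Big).$$
This holds for all iterates after polynomially many steps, and for their limit.
- **A matching lower bound (Theorem 3).** This measure is attained up to the factor $K^5$. For fixed $K$, the sample complexity at typical levels is thus $\Theta(\log^{2K-1}d)$. In comparison, an explicit $\ell_1$ constraint needs $\mathcal O(\log d)$ samples on the same distributions, and an arbitrary robust interpolator can need $d^{\Omega(1)}$ samples at every level.

**Paper Organization.** Section 2 gives the setting and related work. Section 3 states the results and explains the arguments. Section 4 discusses their scope. Complete proofs are in the appendices.

**Notations.** The rows of $W\in\mathbb R^{K\times d}$ are $w_1,\dots,w_K$, and $\operatorname{diam}(W)=\max_{k,l}\|w_k-w_l\|_1$. Matrices carry the Frobenius inner product and norm $\|\cdot\|_F$. We write $|E|$ for the Lebesgue measure of $E\subset\mathbb R$, and $e_k$ for a standard basis vector. The letter $C$ denotes absolute constants, and $K,d\ge2$.

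## 2 Background

Let $\mathcal S=\{(x_i,y_i)\}_{i=1}^n\subset[-1,1]^d\times[K]$. The classifier $W$ predicts $\arg\max_k\langle w_k,x\rangle$. For $c\in[0,1]$ and $k\ne y$, define
$$\psi_c(W;x,y,k)=\min_{\|\delta\|_\infty\le c}\langle w_y-w_k,x+\delta\rangle=\langle w_y-w_k,x\rangle-c\|w_y-w_k\|_1 .$$
This function is concave and positively homogeneous in $W$, hence superadditive. It is $2$-Lipschitz in $w_y-w_k$ with respect to the $\ell_1$-norm. The robust margins are
$$\rho_c(W;x,y)=\min_{k\ne y}\psi_c(W;x,y,k),\qquad \rho_c(W)=\min_{i}\rho_c(W;x_i,y_i).$$
Under a distribution $\mathcal D$, the robust test error is $R_c(W)=\mathbb P_{(x,y)\sim\mathcal D}\big(\rho_c(W;x,y)\le0\big)$.

We use the adversarial exponential loss
$$L_c(W)=\frac1n\sum_{i=1}^n\max_{\|\delta_i\|_\infty\le c}\sum_{k\ne y_i}\exp\big(-\langle w_{y_i}-w_k,x_i+\delta_i\rangle\big),$$
which is convex and satisfies
$$n^{-1}e^{-\rho_c(W)}\le L_c(W)\le Ke^{-\rho_c(W)}.\tag{1}$$

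> **Algorithm 1 (GDAT).** Set $W^0=0$. At iteration $t$, let $\delta_i^t$ be any inner maximizers in $L_c(W^t)$, put $Z^t_{ik}=(e_{y_i}-e_k)(x_i+\delta_i^t)^\top$, and update
> $$W^{t+1}=W^t+\frac\eta n\sum_{i=1}^n\sum_{k\ne y_i}\exp\big(-\langle W^t,Z_{ik}^t\rangle\big)Z^t_{ik}.$$

Note that $\|Z^t_{ik}\|_F^2\le8d$. The rows of $W^t$ sum to zero, so $\operatorname{diam}(W^t)$ bounds the $\ell_1$-norm of each row. For $K=2$, the vector $w_2^t-w_1^t$ follows the algorithm of Li et al. (2019) with stepsize $2\eta$. When it exists, the *robust SVM* is the unique solution
$$\widehat W(c)=\arg\min\{\|W\|_F:\rho_c(W)\ge1\}.$$

Put $\lambda_t=\log(2Kn(t+1))$. We call $\eta$ *admissible for $T$* if $64\eta Kd\log(e(T+1))\le1$. The following proposition collects the optimization facts that we need.

**Proposition 1.**

(a) If $\eta$ is admissible for $T\ge1$, then $L_c(W^t)\le2K$ and $\|W^t\|_F\le\sqrt T$ for all $t\le T$.

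(b) Suppose that $\rho_c(W^*)\ge1$ and $\|W^*\|_F\le A$, where $A\ge1$. Suppose that $\eta$ is admissible for
$$T_0=\big\lceil(2Kn)^4+K(258A^2/\eta)^8\big\rceil .$$
Then $L_c(W^t)\le2K$ and $\|W^t\|_F\le3A\lambda_t$ for all $t$. Moreover, $\rho_c(W^t)\ge\lambda_t/5$ for $t\ge T_0$, and $W^t$ converges in direction to $\widehat W(c)$.

Every $\eta\le1/(CKd\log(KAnd))$ meets the condition in (b).

The directional convergence in (b) is essentially known. For two classes, see Li et al. (2019), and see Feng and Paudice (2026) for $\ell_\infty$ perturbations with the logistic loss and arbitrary constant stepsizes. Charles et al. (2019) and Wang et al. (2023) study convergence of the margin. These are results about the training set.

For test data, Cullina et al. (2018) show that the adversarial VC dimension of halfspaces is of order $d$. Khim and Loh (2018), Yin et al. (2019) and Awasthi et al. (2020) give norm-based bounds. The closest work is Tsilivis et al. (2024). For dense features, their bound on the robust error of the robust SVM is of order $\sqrt{d/n}$, even when a sparse robust classifier exists. Schmidt et al. (2018) and Bhattacharjee et al. (2021) prove polynomial lower bounds at a prescribed level. Donhauser et al. (2021) establish robust overfitting for Gaussian features at levels of order $d^{-1/2}$.

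Bhattacharjee et al. (2023) use a random radius in tolerant robust learning. They observe that a bounded monotone optimal value changes little near most radii, and we use the same averaging step. Their sample bound is polynomial in $d$, and it compares errors at two different radii.

## 3 Theoretical Results

### 3.1 Implicit $\ell_1$ Regularization

**Two Classes.** The mechanism is visible in an exact identity. Use labels $y_i\in\{\pm1\}$ for the moment, and let
$$\gamma(c)=\max_{\|\theta\|_2=1}\Big(\min_iy_ix_i^\top\theta-c\|\theta\|_1\Big)$$
be the mixed-norm margin of Li et al. (2019), with maximizer $u(c)$. The function $\gamma$ is convex, and $-\|u(c)\|_1$ is a subgradient at $c$. When $\gamma(c)>0$, the robust SVM is $\hat\theta(c)=u(c)/\gamma(c)$. Therefore, whenever $\gamma(b)>0$,
$$\int_0^b\|\hat\theta(c)\|_1\,dc=\log\frac{\gamma(0)}{\gamma(b)}\le\log\frac{\sqrt d}{\gamma(b)}.\tag{2}$$
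The usual comparison of norms gives only $\|\hat\theta(c)\|_1\le\sqrt d/\gamma(b)$. On average over $c$, the truth is at most of the order of the logarithm of that bound.

**The General Case.** Identity (2) has two limitations. It describes a limit that exists only for separable data and is approached at a logarithmic rate. Also, with several classes, a single margin sees only the hardest pair of classes, while the weights separating an easier pair can have a tiny $\ell_2$-norm and a large $\ell_1$-norm. The next theorem removes both limitations.

**Theorem 1 (Implicit $\ell_1$ Regularization).** Fix a dataset $\mathcal S$, $A\ge1$ and $\nu\in(0,1]$, and let
$$\Lambda=50K^5\log(3Ad)/\nu .$$
There is a set $E\subset[0,1]$ with $|E|\le\nu$, depending only on $\mathcal S$, $A$ and $\nu$, with the following property. Let $c\in[0,1]\setminus E$ and $\eta\le1/(8Kd)$. If $L_c(W^t)\le2K$ and $\|W^t\|_F\le A\lambda_T$ for all $t\le T$, then
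$$\operatorname{diam}(W^t)\le K\lambda_T\Lambda^{K-1}\qquad\text{for all }t\le T .$$

By Proposition 1(a), an admissible stepsize ensures the hypotheses on every dataset, with $A=\sqrt T$.

The proof puts a metric on the classes. The distance between two classes is the largest $\ell_1$ distance between their weight vectors in a nearly robust classifier of Frobenius norm at most one. At most levels $c$, these distances change slowly with $c$. We then follow a minimum spanning tree of the metric. Wherever its edge lengths have a large gap, the classes split into groups. The group averages of the weights perform online gradient descent on an easier problem, with offsets that are already bounded. Each of the $K-1$ edges costs one factor of $\Lambda$.

### 3.2 Robust Generalization

Let $\phi(r)=\min\{1,\max\{0,1-r\}\}$ be the ramp loss. Define the robust generalization gap
$$\Delta_c(W)=\Big|\mathbb E_{\mathcal D}\,\phi\big(\rho_c(W;x,y)\big)-\frac1n\sum_{i=1}^n\phi\big(\rho_c(W;x_i,y_i)\big)\Big| .$$
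Since $\mathbb 1\{r\le0\}\le\phi(r)\le e^{-r}$, we have $R_c(W)\le L_c(W)+\Delta_c(W)$.

**Definition 1.** Let $b\in(0,1]$ and $A\ge1$. A distribution is *$(b,A)$-separable* if some $W^*$ with $\|W^*\|_F\le A$ satisfies $\rho_b(W^*;x,y)\ge1$ almost surely.

**Theorem 2 (Robust Generalization of GDAT).** Let $\mathcal S$ consist of $n$ independent samples from a distribution $\mathcal D$ on $[-1,1]^d\times[K]$. Fix $\beta,\xi\in(0,1)$ and put $\varepsilon=\sqrt{\log(2d/\beta)/n}$. Each of the following statements holds with probability at least $1-\beta$.

(a) Let $\mathcal D$ be arbitrary, and let $\eta$ be admissible for $T\ge1$. For all $c\in[0,1]$ outside a set of measure at most
$$CK^5\log(Td)\,(\lambda_T\varepsilon/\xi)^{1/(K-1)},$$
we have $\Delta_c(W^t)\le\xi$ for every $t\le T$.

(b) Let $\mathcal D$ be $(b,A)$-separable, and let $\eta$ be admissible for $T_0$. For all $c\in[0,b]$ outside a set of measure at most
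$$CK^5\log(Ad)\,(\varepsilon/\xi)^{1/(K-1)},$$
we have $R_c(W^t)\le\xi$ for every $t\ge T_0$, and $R_c(\widehat W(c))\le\xi$.

Part (a) allows arbitrary label noise. Part (b) needs no early stopping, and it depends on $A$ only logarithmically. For two classes and $A\le\mathrm{poly}(d)$, it shows that
$$n=\mathcal O\Big(\frac{\log^2d\,\log(d/\beta)}{\nu^2\xi^2}\Big)$$
samples suffice outside a set of levels of measure $\nu$.

### 3.3 A Matching Lower Bound

**Theorem 3 (The Exponent $2K-1$ Is Exact).** There are absolute constants $a>0$ and $d_0$ such that the following holds. Let $d\ge d_0$, $2\le K\le a\log d$ and $2K\log(10K)\le n\le d^{1/32}$. Then there are a $(1/2,\sqrt K)$-separable distribution, whose separator has $\operatorname{diam}(W^*)=2$, and an interval $I\subset[2/5,1/2]$ with
$$|I|\ge a\min\Big\{1,\big(\log^{2K-1}d\,/\,n\big)^{1/(2K-2)}\Big\},$$
such that, with probability at least $4/5$,
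$$R_c(\widehat W(c))\ge1/4\qquad\text{for all }c\in I .$$
On the same event, if $\eta$ is admissible for $T_0$, then $R_c(W^t)\ge1/4$ for each $c\in I$ and all sufficiently large $t$.

In the construction, each class has features of many strengths, spaced by a small number $h$, and the weaker features are geometrically more numerous. At every level in $I$, the Euclidean bias prefers the many features that barely survive the attack. This multiplies the required $\ell_1$-norm by about $1/h$. The attacker can use the weights of one class against the next, so the factors compound to $h^{-(K-1)}$. At that norm, chance correlations of size $\sqrt{\log d/n}$ are worth more than the whole training margin, and the robust SVM relies on them.

To state the consequence, let $n^*(K,d)$ be the least sample size from which onward the following holds. For every $(1/2,\sqrt K)$-separable distribution, with probability at least $1/2$, the set $\{c\in[0,1/2]:R_c(\widehat W(c))>1/5\}$ has measure less than $a$.

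**Corollary 1.** For every fixed $K\ge2$,
$$n^*(K,d)=\Theta(\log^{2K-1}d).$$
If $K=o(\log d/\log\log d)$, then $n^*(K,d)=d^{o(1)}$. If $1+\log d/(64\log\log d)\le K\le a\log d$ and $d$ is large, then $n^*(K,d)\ge d^{1/32}$.

*Proof.* Theorem 2(b) gives $n^*\le(CK^5\log(Kd))^{2K-2}\log d$. For $K\le a\log d$ and large $d$, Theorem 3 gives $n^*\ge\min\{\log^{2K-1}d,\,d^{1/32}\}$. ∎

**Remark 1 (The Role of the Bias).** On the distributions of Theorem 3, any $W$ with $\rho_c(W)\ge1$ and $\operatorname{diam}(W)\le2$ generalizes from $\mathcal O(K^4\log d)$ samples, by Lemma 1 in Appendix C. The lower bound is therefore caused by the Euclidean bias. The upper bound also depends on the bias: Appendix D.4 gives a separable binary distribution on which, with $d^{1/32}$ samples, some robust interpolator has robust test error at least $1/2$ at every level.

## 4 Discussions

The bias found by Li et al. (2019) does promote robustness on unseen data. With few classes and at typical perturbation levels, it saves an exponential number of samples over arbitrary robust interpolation. Its price relative to explicit $\ell_1$ regularization is a factor of $\log^2d$ for each class beyond the first.

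Our results concern testing at the level used in training, which is how robust overfitting is usually measured. If a robust interpolator is tested at a level smaller by a constant, classical margin bounds (Schapire et al., 1998) already apply. The exceptional set in Theorem 2 depends on the sample. By Theorem 3 it cannot be removed, even for two classes and $n=\lfloor d^{1/32}\rfloor$.

We have not optimized the constants, the factor $K^5$, or the degree of the polynomial $T_0$. We do not know whether the factor $\lambda_T$ in Theorem 2(a) is necessary. The results cover linear models with the exponential loss. It would be interesting to know whether hidden units compound the price in the way that classes do.

## Appendix A: Proof of Proposition 1

We combine the comparison argument of Ji and Telgarsky (2018) with the last-iterate argument of Shamir and Zhang (2013). Write $L_t=L_c(W^t)$ and $\kappa=16\eta Kd\le1/4$.

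Each step of GDAT uses a subgradient of $L_c$ of norm at most $\sqrt{8d}\,L_t$. Hence, whenever $L_t\le4K$, every $U$ satisfies
$$\|W^{t+1}-U\|_F^2\le\|W^t-U\|_F^2-2\eta\big((1-\kappa)L_t-L_c(U)\big).\tag{3}$$

Suppose that $L_0,\dots,L_t\le4K$, and let $S_j=\sum_{i=j}^tL_i$. Summing (3) from $j$ to $t$ with $U=W^j$ gives $(1-\kappa)S_j\le(t-j+1)L_j$. For $j<t$, it follows that
$$S_{j+1}=S_j-L_j\le\frac{t-j}{t-j+1}\Big(1+\frac\kappa{t-j}\Big)S_j .$$
Multiplying these inequalities yields $L_t\le(e(t+1))^\kappa S_0/(t+1)$. Bounding $S_0$ by (3), we obtain, for every $U$,
$$L_t\le\frac{(e(t+1))^\kappa}{1-\kappa}\Big(L_c(U)+\frac{\|U\|_F^2}{2\eta(t+1)}\Big).\tag{4}$$
Inequality (3) also gives
$$\|W^t-U\|_F^2\le\|U\|_F^2+2\eta tL_c(U).\tag{5}$$
Finally, $\log L_c$ is $\sqrt{8d}$-Lipschitz. So $L_t\le2K$ implies $L_{t+1}\le2Ke^\kappa\le4K$, which allows induction on $t$ starting from $L_0=K-1$.

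**Part (a).** For $t\le T$, the prefactor in (4) is at most $\frac43e^{1/4}<2$. Taking $U=0$ gives $L_t\le2K$ by induction, and (5) gives $\|W^t\|_F^2\le2\eta tK\le T$.

**Part (b).** Part (a) gives $L_t\le2K$ for $t\le T_0$. For $t\ge T_0$, take $U=\log(K(t+1))W^*$, so that $L_c(U)\le1/(t+1)$ by (1). Using $\log^2x\le256x^{1/8}$ for $x\ge1$, inequality (4) gives
$$L_t\le258(A^2/\eta)K^{1/8}(t+1)^{-5/8}\le(t+1)^{-1/2}.$$
This continues the induction for all $t$. For $t\ge T_0\ge(2Kn)^4$, inequality (1) now yields
$$\rho_c(W^t)\ge\tfrac12\log(t+1)-\log n\ge\tfrac14\log(t+1)\ge\lambda_t/5 .$$
Taking $U=\lambda_tW^*$ in (5) gives $\|W^t\|_F\le2A\lambda_t+\sqrt\eta\le3A\lambda_t$.

For the direction, let $\gamma=1/\|\widehat W(c)\|_F$ and $\bar U=\gamma\widehat W(c)$. Then $\rho_c(W)\le\gamma\|W\|_F$ for all $W$. The step at time $t$ equals $\eta L_t\bar Z^t$, where $\bar Z^t$ averages the $Z_{ik}^t$ with weights $q_{ik}=e^{-\langle W^t,Z^t_{ik}\rangle}/(nL_t)$. Put $\alpha_t=\eta\sum_{j<t}L_j$. Since $\langle\bar U,Z_{ik}^t\rangle\ge\gamma$, we have $\langle W^t,\bar U\rangle\ge\gamma\alpha_t$.

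The entropy of $q$ is at most $\log(nK)$, so by (1),
$$\langle W^t,\bar Z^t\rangle\le\log(nK)-\log(nL_t)\le\log(nK)+\gamma\|W^t\|_F .$$
Expanding $\|W^{t+1}\|_F^2$ gives, for $W^t\neq0$,
$$\|W^{t+1}\|_F\le\|W^t\|_F+\eta L_t\Big(\gamma+\frac{\log(nK)+1}{\|W^t\|_F}\Big).$$
As $L_t\to0$, both $\|W^t\|_F$ and $\alpha_t$ tend to infinity. Thus $\|W^t\|_F\le(\gamma+o(1))\alpha_t$, and $\langle W^t,\bar U\rangle/\|W^t\|_F\to1$. ∎

## Appendix B: Proof of Theorem 1

Put $\ell=\log(3Ad)$ and $s=\nu/(K^2\ell)$, so that $\Lambda=50K^3/s$. Write $\lambda=\lambda_T\ge1$.

**Step 1: a metric on the classes.** For $c\in[0,1]$, define
$$\mathcal C(c)=\{U:\|U\|_F\le1,\ \rho_c(U)\ge-2/A\},\qquad\Gamma_{kl}(c)=\max_{U\in\mathcal C(c)}\|u_k-u_l\|_1 .$$
The set $\mathcal C(c)$ is compact and convex, and it shrinks as $c$ grows. It contains every matrix whose only nonzero entry equals $1/A$. Hence $\Gamma(c)$ is a metric on $[K]$, each $\Gamma_{kl}$ is nonincreasing in $c$, and
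$$1/A\le\Gamma_{kl}(c)\le\sqrt{2d}\qquad(k\ne l).$$
It follows that
$$\int_0^{1-s}\log\frac{\Gamma_{kl}(c)}{\Gamma_{kl}(c+s)}\,dc=\int_0^s\log\Gamma_{kl}-\int_{1-s}^1\log\Gamma_{kl}\le s\ell .$$
Let $E$ consist of $(1-s,1]$ and all $c\le1-s$ for which $\Gamma_{kl}(c)>3\Gamma_{kl}(c+s)$ for some pair. The integrands are nonnegative, so Markov's inequality gives $|E|\le s+K^2s\ell/2\le\nu$.

**Step 2: the induction.** Fix $c\notin E$ and write $\Gamma_{kl}=\Gamma_{kl}(c)$. Let $g_1\le\dots\le g_{K-1}$ be the edge lengths of a minimum spanning tree of this metric, and put $g_0=1/A\le g_1$. We prove, for $j=0,\dots,K-1$, that
$$\|w_k^t-w_l^t\|_1\le\lambda\Lambda^j\big(1+\Gamma_{kl}/g_j\big)\qquad\text{for all }k,l\text{ and all }t\le T.\tag{6}$$
The case $j=K-1$ proves the theorem, because $\Gamma_{kl}\le(K-1)g_{K-1}$.

By (1) and $L_c(W^t)\le2K$, we have
$$\rho_c(W^t)\ge-\lambda.\tag{7}$$
Thus $W^t/(A\lambda)\in\mathcal C(c)$, which proves (6) for $j=0$.

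Assume (6) for some $j\le K-2$. If $g_{j+1}\le\Lambda g_j$, then (6) for $j+1$ is immediate. So assume that $g_{j+1}>\Lambda g_j$.

Join two classes when $\Gamma_{kl}\le g_j$, and call the connected components *groups*. By the properties of a minimum spanning tree:

- there are at least two groups;
- classes in different groups have $\Gamma_{kl}\ge g_{j+1}$;
- classes in the same group have $\Gamma_{kl}\le(K-1)g_j$.

By (6), classes in the same group satisfy
$$\|w^t_k-w_l^t\|_1\le B:=K\lambda\Lambda^j\qquad(t\le T).\tag{8}$$
Let $\Pi$ be the orthogonal projection that replaces each row of a matrix by the average over its group. Call an index $(i,k)$ *crossing* if $y_i$ and $k$ lie in different groups.

**Step 3: a separator of the groups with small norm.** For each unordered pair $\{k,l\}$ of classes in different groups, choose $U^{kl}\in\mathcal C(c+s)$ attaining $\Gamma_{kl}(c+s)$. This value is at least $g_{j+1}/3$, since $c\notin E$. Let $U$ be the average of these at most $K^2/2$ matrices. Then $U\in\mathcal C(c)$.

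For any matrix $X$, we have $\psi_c(X;x,y,k)=\psi_{c+s}(X;x,y,k)+s\|X^\top(e_y-e_k)\|_1$. By concavity, every crossing index therefore satisfies
$$\psi_c(U;x_i,y_i,k)\ge-\frac2A+\frac{2sg_{j+1}}{3K^2}.$$
Since $U\in\mathcal C(c)$, applying $\Pi$ moves each row by at most $(K-1)g_j$ in $\ell_1$-norm. Using $1/A\le g_j<g_{j+1}/\Lambda$, we get
$$\psi_c(\Pi U;x_i,y_i,k)\ge\frac{2sg_{j+1}}{3K^2}-4Kg_j\ge\frac{sg_{j+1}}{2K^2}.$$
Rescaling gives a matrix $V=\Pi V$ with
$$\psi_c(V;x_i,y_i,k)\ge1\ \text{ for all crossing }(i,k),\qquad\|V\|_F\le\frac{2K^2}{sg_{j+1}}.\tag{9}$$
A crossing index exists, so we also have $\|V\|_F^2\ge1/(8d)\ge\eta$.

**Step 4: the dynamics of the group averages.** Write $X^t=\Pi W^t$ and $Y^t=W^t-X^t$. By (8), each row of $Y^t$ has $\ell_1$-norm at most $B$. Hence $|\langle Y^t,Z^t_{ik}\rangle|\le4B$.

For a non-crossing index, $\Pi Z_{ik}^t=0$. Therefore $X^{t+1}=X^t-\eta\nabla f_t(X^t)$, where $f_t$ is the convex function on the range of $\Pi$ given by
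$$f_t(X)=\frac1n\sum_{(i,k)\text{ crossing}}\exp\big(-\langle X+Y^t,Z_{ik}^t\rangle\big).$$
We have $f_t(X^t)\le L_c(W^t)\le2K$, and thus
$$\eta^2\|\nabla f_t(X^t)\|_F^2\le8d\eta^2f_t(X^t)^2\le2\eta f_t(X^t).$$
Let $\tau=\lambda+4B\le5B$. By (9), $f_t(\tau V)\le Ke^{-\lambda}\le1/(2(T+1))$. Convexity now gives
$$\|X^{t+1}-\tau V\|_F^2\le\|X^t-\tau V\|_F^2+\eta/(T+1).$$
Since $X^0=0$ and $\eta\le\|\tau V\|_F^2$, we conclude that $\|X^t\|_F\le3\tau\|V\|_F$ for all $t\le T$.

**Step 5: back to the $\ell_1$-norm.** By (7), every crossing index has $\psi_c(X^t;x_i,y_i,k)\ge-\lambda-4B=-\tau$. At non-crossing indices, $\psi_c$ vanishes on the range of $\Pi$. By (9) and superadditivity, both $\rho_c(X^t+\tau V)$ and $\rho_c(\tau V)$ are nonnegative.

Any matrix $U$ with $\rho_c(U)\ge0$ satisfies $\|u_k-u_l\|_1\le\Gamma_{kl}\|U\|_F$. Apply this to the last two terms of $W^t=Y^t+(X^t+\tau V)-\tau V$. We obtain
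$$\|w_k^t-w_l^t\|_1\le2B+5\tau\|V\|_F\,\Gamma_{kl}\le2B+\frac{50K^2B}{s}\cdot\frac{\Gamma_{kl}}{g_{j+1}}\le\lambda\Lambda^{j+1}\Big(1+\frac{\Gamma_{kl}}{g_{j+1}}\Big).$$
This is (6) for $j+1$. ∎

## Appendix C: Proof of Theorem 2

We use a standard bound of the type proved by Yin et al. (2019), made uniform in $c$.

**Lemma 1.** Fix $D\ge1$. With probability at least $1-\beta$, we have $\Delta_c(W)\le7K^2D\varepsilon$ for all $c\in[0,1]$ and all $W$ with $\operatorname{diam}(W)\le D$.

*Proof.* The function $\phi(\rho_c(W;x,y))$ is the maximum of $K(K-1)$ functions, one for each ordered pair of classes $(l,k)$. The function for $(l,k)$ belongs to the class
$$\big\{(x,y)\mapsto\mathbb 1\{y=l\}\,\phi(\langle u,x\rangle-r):\ \|u\|_1\le D,\ |r|\le D\big\}.$$
By the contraction inequality and Massart's lemma, this class has Rademacher complexity at most $D\sqrt{2\log(2d)/n}+D/\sqrt n\le2\sqrt2D\varepsilon$. The complexity of a class of pointwise maxima is at most the sum of the complexities (Mohri et al., 2018, Lemma 9.1). For a $[0,1]$-valued class, with probability at least $1-\beta$, the two-sided uniform deviation is at most twice the complexity plus $\sqrt{\log(2/\beta)/(2n)}$. Combining these bounds proves the lemma. ∎

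Set $D=\xi/(7K^2\varepsilon)$. In each part we choose $\nu$ so that Theorem 1 yields the diameter bound $D$. If this requires $\nu>1$, the claim is trivial. Otherwise $D\ge1$, and we work on the event of Lemma 1.

**Part (a).** Apply Theorem 1 with $A=\sqrt T$, as Proposition 1(a) permits. Choose $\nu$ so that $K\lambda_T\Lambda^{K-1}=D$, that is,
$$\nu=50K^5\log(3\sqrt Td)\,(7K^3\lambda_T\varepsilon/\xi)^{1/(K-1)} .$$
This has the stated form because $K^{3/(K-1)}\le8$. Outside the exceptional set, Lemma 1 gives $\Delta_c(W^t)\le\xi$ for all $t\le T$.

**Part (b).** Almost surely, Proposition 1(b) applies for every $c\le b$. Apply Theorem 1 with $3A$ in place of $A$, and choose $\nu$ so that $5K\Lambda^{K-1}=D$. The exceptional set does not depend on the horizon, so we may take $T=t$ for each $t\ge T_0$.

The matrix $\widetilde W^t=W^t/\rho_c(W^t)$ then has diameter at most $D$ and zero empirical ramp loss. Hence $R_c(W^t)=R_c(\widetilde W^t)\le\xi$. Finally, $\widetilde W^t\to\widehat W(c)$. So $\widehat W(c)$ also has diameter at most $D$, and the same bound applies to it. ∎

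## Appendix D: Proofs for Section 3.3

Throughout, $d_0$ is sufficiently large and $a$ is sufficiently small. For a set of coordinates $\mathcal J$, write $\|u\|_{\mathcal J}=\sum_{j\in\mathcal J}|u_j|$.

### D.1 The distribution

Set
$$\sigma=\min\Big\{1,\sqrt{\tfrac{\log d}{16n}}\Big\},\quad h=10^{-5}\sigma^{1/(K-1)},\quad F=\Big\lceil\frac{50}{h^2}\Big\rceil,\quad M=2^{28},\quad J=\Big\lfloor\min\Big\{\frac1{400h},\frac{\log d}{8\log M}\Big\}\Big\rfloor .$$
Then $\sigma^2\ge1/n$, $J\ge4$ and $Jh\le1/400$. The interval $I=[2/5,\,2/5+Jh/7]$ has the length claimed in Theorem 3.

We use three kinds of coordinates.

- There are $K$ *tag* coordinates.
- For each $k=2,\dots,K$, there is a *ladder* $\mathcal L_k$ with rungs $r=0,\dots,J$. Rung $r$ has $KF^kM^{J-r}$ coordinates, each of strength $\mu_j=2/3+rh\le3/4$.
- For each $k=2,\dots,K$, there is a *block* $\mathcal B_k$ of $P=\lceil d^{7/8}\rceil$ coordinates.

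Since $F^K\le10^{12K}\sigma^{-4}\le10^{12K}d^{1/16}$ and $M^J\le d^{1/8}$, each ladder has at most $2KF^KM^J\le d^{1/4}$ coordinates. The total number of coordinates is thus at most $d$. Any remaining coordinates are identically zero.

The center $\bar x_l$ of class $l$ equals $2e_l-\mathbf 1$ on the tags. It equals $\mu_j$ on $\mathcal L_l$ if $l\ge2$, and $-1$ on every block $\mathcal B_k$ with $k>l$. It is zero elsewhere.

Class $K$ has probability $1/2$, and the other classes share the remaining probability equally. A point of class $l<K$ equals $\bar x_l$. A point of class $K$ equals $\bar x_K+\zeta$, where $\zeta$ has independent uniform signs on $\mathcal B_K$ and is zero elsewhere.

Let $w_k^*$ be the $k$-th tag basis vector. Then $\rho_{1/2}(W^*;x,y)=1$, $\|W^*\|_F=\sqrt K$ and $\operatorname{diam}(W^*)=2$.

For convenience, draw a noise vector $\zeta_i$ for every $i\in[n]$, and use it only if $y_i=K$.

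**Lemma 2.** With probability at least $9/10$, there is a probability vector $v$ on $\mathcal B_K$ with $\|v\|_2^2\le d^{-1/2}$ and $\langle v,\zeta_i\rangle\ge\sigma/3$ for all $i$.

*Proof.* For $j\in\mathcal B_K$, let $\pi_j=\prod_{i=1}^n(1+\sigma\zeta_{ij})\ge0$. These variables are independent, and
$$\mathbb E\pi_j=1,\qquad\mathbb E\pi_j\zeta_{ij}=\sigma,\qquad\mathbb E\pi_j^2\le e^{n\sigma^2}\le d^{1/16}.$$
By the inequalities of Chebyshev and Markov, the bounds
$$\tfrac12\le\tfrac1P\textstyle\sum_j\pi_j\le\tfrac32,\qquad\min_i\tfrac1P\sum_j\pi_j\zeta_{ij}\ge\tfrac\sigma2,\qquad\tfrac1P\sum_j\pi_j^2\le d^{1/8}$$
fail with total probability at most $4(1+n^2)d^{1/16}/P+d^{-1/16}\le1/10$. Take $v=\pi/\sum_j\pi_j$. ∎

Every class appears in the sample with probability at least $1-Ke^{-n/(2K)}\ge9/10$. We work on the intersection of this event with the event of Lemma 2. Fix $c\in I$ and write $W=\widehat W(c)$. We will prove that
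$$\rho_c(W;\bar x_K,K)<0.\tag{10}$$

This implies Theorem 3. Indeed, by (10), some $l<K$ has $\psi_c(W;\bar x_K,K,l)<0$. A fresh point of class $K$ adds the symmetric random variable $\langle w_K-w_l,\zeta\rangle$ to this margin, so $R_c(W)\ge1/4$. Since (10) is strict and scale-invariant, Proposition 1(b) shows that it also holds for $W^t$ when $t$ is large.

### D.2 An upper bound on the $\ell_2$-norms

Define the *excess* of a ladder coordinate as $\chi_j=\max\{0,(1-c)\mu_j-c\}$. Write $c=2/5+c'$, where $0\le c'\le Jh/7$. On rung $r$,
$$(1-c)\mu_j-c=(1-c)rh-5c'/3 .$$
The excess is therefore zero on rung $0$, at least $h$ on rung $J$, and never above $1/400$. It grows by at most $h$ per rung.

Let $r_*$ be the first rung with excess at least $h$. Its excess is at most $2h$. Let $N_k=KF^kM^{J-r_*}$ be the size of this rung in $\mathcal L_k$. Define
$$\theta_k=w_k-\frac1{k-1}\sum_{l<k}w_l,\qquad D_k=\max_{l,l'\le k}\|w_l-w_{l'}\|_1 .$$
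Then $D_1=0$, and
$$\|(w_k-w_l)-\theta_k\|_1\le D_{k-1}\qquad(l<k).\tag{11}$$

**Lemma 3.** For $k=2,\dots,K$, we have $\|\theta_k\|_2\le8(1+D_{k-1})/(h\sqrt{N_k})$. Moreover, $\|W\|_F^2\le1/(50K)$.

*Proof.* Subtracting the mean row from a matrix preserves all margins. Thus $W$ has mean row zero. For such a matrix,
$$\|W\|_F^2=\sum_{k\ge2}\frac{k-1}k\|\theta_k\|_2^2 ,$$
so $W$ minimizes the right-hand side among all feasible matrices.

Fix $k$ and keep $w_1,\dots,w_{k-1}$. We rebuild rows $m=k,\dots,K$ in order. Let $D'_{m-1}$ be the diameter of the first $m-1$ rows of the new matrix. Put $\tau_m=4(1+D'_{m-1})/h$ and $f=c+h/2$. Define row $m$ as the mean of the preceding rows plus
$$\theta'_m=\tau_m\big((1-f)q_m+fv_m\big).$$
Here $q_m$ is the uniform probability vector on rung $r_*$ of $\mathcal L_m$. The vector $v_m$ is uniform on $\mathcal B_m$ for $m<K$, and $v_K=v$.

For $l<m$, we have $-\langle\theta'_m,\bar x_l\rangle-c\|\theta_m'\|_1=\tau_m(f-c)=\tau_mh/2$. Let $\mu$ be the strength of rung $r_*$. For a training point $x$ of class $m$,
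$$\langle\theta_m',x\rangle-c\|\theta'_m\|_1\ge\tau_m\big((1-f)\mu-c\big)\ge\tau_mh/2,$$
where we use $\langle v,\zeta_i\rangle\ge0$ when $m=K$. By (11) for the new matrix, all training margins between class $m$ and earlier classes are at least $\tau_mh/2-2D'_{m-1}\ge1$. The new matrix is therefore feasible.

Since $\|v_m\|_2^2\le d^{-1/2}\le1/N_m$, we have $\|\theta'_m\|_2^2\le\tau_m^2/N_m$. Also $D'_m\le D'_{m-1}+\tau_m$, so $\tau_{m+1}\le5\tau_m/h$. As $N_{m+1}=FN_m$, the ratio $\tau_m^2/N_m$ at least halves at each step. Optimality of $W$ gives
$$\tfrac12\|\theta_k\|_2^2\le\sum_{m\ge k}\frac{m-1}m\|\theta_m\|_2^2\le\frac{2\tau_k^2}{N_k},$$
which is the first claim. The case $k=2$ gives $\|W\|_F^2\le32/(h^2KF^2)\le1/(50K)$. ∎

In particular, every difference $w_k-w_l$ has $\ell_2$-norm at most $1/(5\sqrt K)$. Its $\ell_1$-norm on the tags is at most $1/5$.

### D.3 Proof of (10)

Suppose that (10) fails. Then $\rho_c(W;\bar x_K,K)\ge0$, while $\rho_c(W;\bar x_l,l)\ge1$ for $l<K$.

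**Step 1: two consequences of the constraints.** Let $l<k$ and $u=w_k-w_l$. For $\omega\in[0,1/2]$, put $z=(1-\omega)\bar x_k-\omega\bar x_l$. Combine the margin of $\bar x_k$ against class $l$ with the margin of $\bar x_l$ against class $k$, using weights $1-\omega$ and $\omega$. This gives
$$\sum_j(|z_j|-c)|u_j|\ge\omega .$$
On $\mathcal L_k$, we have $z_j=(1-\omega)\mu_j$. On the other ladders, $|z_j|\le3\omega/4$. On the blocks, $|z_j|\in\{0,\omega,1-2\omega\}$.

First take $\omega=c$. The blocks contribute at most zero, and the tags contribute at most $1/5$. Therefore
$$\sum_{j\in\mathcal L_k}\chi_j|u_j|\ge\frac15+\frac1{10}\sum_{m\ne k}\|u\|_{\mathcal L_m}.\tag{12}$$
Next take $\omega=1/3$. On $\mathcal L_k$ and the tags, $|z_j|-c\le3/5$. Elsewhere, $|z_j|-c\le-1/15$. Therefore
$$\|u\|_1\le10\|u\|_{\mathcal L_k}+2.\tag{13}$$

**Step 2: the $\ell_1$-norms compound.** Fix $k\ge2$ and write $D=D_{k-1}$. We claim that some $l<k$ satisfies
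$$\sum_{j\in\mathcal L_k}\chi_j|(w_k-w_l)_j|\ge(1+D)/200 .$$
For $k=2$, this follows directly from (12). For $k\ge3$, choose $l'<m<k$ with $\|w_m-w_{l'}\|_1=D$. By (13), $\|w_m-w_{l'}\|_{\mathcal L_m}\ge(D-2)/10$. So $\|w_k-w_l\|_{\mathcal L_m}\ge(D-2)/20$ for some $l\in\{l',m\}$, and (12) proves the claim.

By (11) and $\chi_j\le1/400$, it follows that
$$\sum_{j\in\mathcal L_k}\chi_j|\theta_{k,j}|\ge(1+D)/400.\tag{14}$$
On the other hand, $\chi_j\le2h$ on rungs up to $r_*$, and $\chi_j\le2h+ih$ on rung $r_*+i$. We also have $\sum_{i\ge1}i^2M^{-i}\le4/M$. The Cauchy–Schwarz inequality and Lemma 3 give
$$\sum_{j\in\mathcal L_k}\chi_j|\theta_{k,j}|\le2h\|\theta_k\|_1+2h\sqrt{N_k/M}\,\|\theta_k\|_2\le2h\|\theta_k\|_1+\frac{1+D}{1024}.$$
Comparing with (14) yields $\|\theta_k\|_1\ge(1+D)/(1600h)$. Using (11) again,
$$\|w_k-w_l\|_1\ge\frac{1+D_{k-1}}{3200h}\qquad\text{for all }l<k .$$
Put $Q=\|w_K-w_{K-1}\|_1$. Iterating the last inequality and using the definition of $h$, we obtain
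$$Q\ge(3200h)^{-(K-1)}\ge31/\sigma,\qquad D_{K-1}\le Q/31.\tag{15}$$

**Step 3: the noisy block carries large weight.** Let $p_k=\sum_{j\in\mathcal B_K}w_{k,j}$ and $u=w_K-w_{K-1}$. By (12), $\|u\|_{\mathcal L_{K-1}}\le Q/40$, where $\mathcal L_1$ is understood to be empty.

The point $\bar x_{K-1}$ is supported on $\mathcal B_K$, $\mathcal L_{K-1}$ and the tags. Its margin against class $K$ is at least $1$, so
$$p_K-p_{K-1}\ge1+cQ-Q/40-1/5\ge3Q/8 .$$
Together with (15), this gives
$$p_K-p_l\ge3Q/8-D_{K-1}\ge10/\sigma\qquad\text{for all }l<K.\tag{16}$$

**Step 4: fitting the noise reduces the norm.** Let $H=\max_{l<K}\|w_K-w_l\|_{\mathcal L_K}$. By (12), $H\ge80$. By Lemma 3 and $|\mathcal L_K|\le d^{1/4}$, we have $H\le d^{1/8}$.

Define $\widetilde W$ by changing each row $w_k$ in two places. On $\mathcal B_K$, replace it by $(p_k-p_1)v$. On $\mathcal L_K$, multiply it by $1-1/H$. No $\ell_1$ distance between rows increases.

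The matrix $\widetilde W$ is feasible. A point of class $l<K$ is constant on $\mathcal B_K$ and zero on $\mathcal L_K$, so its score differences are unchanged. For a training point of class $K$, Lemma 2 and (16) give
$$\psi_c(\widetilde W;\bar x_K+\zeta_i,K,l)\ge\psi_c(W;\bar x_K,K,l)-1+(p_K-p_l)\sigma/3\ge1 .$$

The squared Frobenius norm of $W$ on $\mathcal L_K$ is at least $H^2/(2d^{1/4})$. The change on $\mathcal L_K$ therefore lowers $\|W\|_F^2$ by at least $H/(2d^{1/4})$.

By (13), $|p_k-p_1|\le2(10H+2)\le21H$. The change on $\mathcal B_K$ therefore raises $\|W\|_F^2$ by at most
$$441KH^2d^{-1/2}\le441KHd^{-3/8}.$$
Since $882K<d^{1/8}$, we get $\|\widetilde W\|_F<\|W\|_F$. This contradicts the optimality of $W$, and proves (10) and Theorem 3. ∎

### D.4 The example in Remark 1

Let $K=2$ and $n\le d^{1/32}$. Let $x=(1,\zeta)$ in class $2$ and $x=-(1,\zeta)$ in class $1$, where $\zeta$ has $P$ independent uniform signs. Pad with zeros to dimension $d$. The first coordinate shows that this distribution is $(1/2,\sqrt2)$-separable.

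On the event of Lemma 2, and for any $c\in[0,1)$, choose $w_2-w_1=(c/(1-c),\,v)$. The robust margin of a point is then exactly $\langle v,\zeta\rangle$. This is positive on every training point and symmetric on a fresh point. The robust training error is thus zero, and the robust test error is at least $1/2$. ∎
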